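# When is the cumulative dose response of integral feedback monotonic? Undershoot and critical gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral feedback can produce a nonmonotone cumulative dose response (cDR), and this has been used to distinguish it from feedforward models of adaptation. We ask what such behavior requires in loops that start at rest and in which an activating dose and the feedback enter the plant at the same place. We treat monotone nonlinear chains of any length, and stable positive linear plants of any topology under a monotone nonlinear controller. In both classes, the cDR cannot decrease at a given dose unless the output at that dose returns to its set point in finite time. Two feedforward motifs of Wafi, de Oliveira and Sontag violate this restriction, so no loop in either class reproduces their responses. For the scale-invariant loop studied by Gupta and Sontag, with an arbitrary stable positive linear plant, the cDR is monotone for all sufficiently long horizons if and only if the gain is at most an explicit critical value. With a first-order plant, it is monotone for every horizon if and only if the loop is not underdamped. In the underdamped case, its number of peaks tends to infinity with the horizon.

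## 1 Introduction

Many cells react to a sustained stimulus with a pulse of activity and then settle back to their previous level. The two standard explanations of this *perfect adaptation* are incoherent feedforward motifs (IFFMs) and integral feedback (IFB) [4, 7]. Steady-state outputs cannot separate them, so one turns to transients.

Often the measured quantity is the output accumulated up to a fixed time. As a function of the stimulus, this is the *cumulative dose response* (cDR). Cytokine accumulation by T cells has a nonmonotone cDR [3]. Gupta and Sontag [2] proved that two standard IFFMs cannot behave in this way, and showed that a standard IFB loop can.

Later work has concentrated on the feedforward side. Wafi, de Oliveira and Sontag [1] classified eight IFFMs and found two with nonmonotone cDR. Janković et al. [5] gave sufficient conditions under which added feedback and resource competition preserve the dose ordering of an IFFM. The results of Yu and Sontag [6] on nonmonotone responses concern steady states.

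After [1], both architectures are known to admit a nonmonotone cDR. The original discrimination problem therefore turns on a question about feedback: *which nonmonotone responses can an IFB loop produce, and for which parameters?* Our contributions, all for loops starting at rest, are:

- We prove that a decreasing cDR requires an *undershoot*, meaning a return of the output to its set point in finite time. This holds for all parameters and all dimensions in two classes of loops, namely nonlinear chains and loops with a positive linear plant (Theorem 1).
- We show that both nonmonotone motifs of [1] lack an undershoot. A nonmonotone cDR can thus be evidence against feedback. An example shows that the restriction fails for plants that are both nonlinear and branched.
- For the loop of [2] with any stable positive linear plant, we find the exact gain at which long-horizon monotonicity is lost (Theorem 2).
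- For the first-order plant used in [2], we show that the same threshold, critical damping, decides monotonicity over all doses and all horizons.

The main observation is that the time course at one dose solves the homogeneous part of the equation for the dose sensitivity. It can therefore certify the sign of a kernel that we cannot compute.

Several tools are classical. Lemma 1 is a comparison principle from nonoscillation theory [9]. Positivity of second-order minors in feedback chains comes from [10, 11]. Lemma 2 uses the exponential ordering of [12], and Section 4.3 uses Sonin's energy function [14]. The link between monotone fronts and real characteristic roots is familiar from delayed logistic and KPP equations [13].

## 2 Theoretical Framework

Inequalities between vectors are entrywise. A matrix is *Metzler* if its off-diagonal entries are nonnegative. We write $(f*g)(t)=\int_0^t f(t-s)g(s)\,ds$.

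### 2.1 Integral feedback dynamics

Consider
$$
\dot z=F(z,x,\xi,u),\qquad y=c^\top z,\qquad \dot x=y-y_*,\qquad \dot\xi=H(x,\xi). \tag{1}
$$
Here $z\in\mathbb R^n$ is the plant, $y_*$ is the set point, $x$ is the integrator, and $\xi$ collects any further controller states. The dose $u$ is constant. We assume that $F$ and $H$ are $C^1$ and that solutions exist for all $t\ge0$. **The initial state is a fixed equilibrium for a baseline dose $u_0$.** We study two classes.

**Type L (linear plant, arbitrary topology).** The plant is $F=Az+b\,\varphi(x,\xi,u)$, where $A$ is Metzler and Hurwitz, $b,c\ge0$, and $h(t):=c^\top e^{At}b\not\equiv0$. The controller satisfies
$$
\partial_\xi H\text{ Metzler},\qquad \partial_xH\ge0,\qquad \partial_x\varphi\le0,\qquad \partial_\xi\varphi\le0,\qquad \partial_u\varphi\ge0 .
$$
For large $C$, the function $e^{Ct}h(t)$ is a power series with nonnegative coefficients. Hence $h>0$ on $(0,\infty)$, and $h$ decays exponentially but no faster.

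**Type C (nonlinear chain).** The output is $y=z_n$. In the ordering $X=(z,x,\xi)\in\mathbb R^m$, the Jacobian $J$ has:

- a positive subdiagonal and a nonnegative superdiagonal;
- a corner entry $J_{1m}\le0$ (when $m=2$, the entry $J_{12}$ counts as the corner);
- no other nonzero off-diagonal entries.

The dose enters only the first equation, with $\partial_uF_1\ge0$.

Both classes admit the usual biochemical controllers. The autocatalytic controller $\dot r=\alpha r(y-y_*)$ takes the form (1) with $x=\alpha^{-1}\log r$. The antithetic controller [8],
$$
\dot a_1=y_*-\gamma a_1a_2,\qquad \dot a_2=y-\gamma a_1a_2,
$$
in which $a_1>0$ activates the plant, does so with $x=a_2-a_1$, $\xi=-a_1$ and $H=\gamma\xi(\xi-x)-y_*$.

### 2.2 Cumulative dose response and undershoot

Let $y_u$ be the output at dose $u$. As in [1, 2], define
$$
\mathrm{cDR}(u,T):=\int_0^Ty_u(t)\,dt=y_*T+x_u(T)-x(0). \tag{2}
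$$
We say that the response *undershoots* if $y_u(t)=y_*$ for some finite $t>0$. We use this word for steps in either direction, and it includes merely touching the set point.

## 3 On the monotonicity of $\mathrm{cDR}(u,T)$

**Theorem 1.** *Fix a dose $u$ and a horizon $T>0$. Then $\partial_u\mathrm{cDR}(u,T)\ge0$ if either*

*(i) the loop is of type C and $y_u(t)\ne y_*$ for $0<t<T$; or*

*(ii) the loop is of type L and $y_u(t)\ne y_*$ for all $t>0$.*

The proof of (ii) uses the following lemma. All lemmas are proved in Appendix A.

**Lemma 1.** *Let $(\mathcal Pq)(t)=\int_0^tP(t,s)q(s)\,ds$, with $P\ge0$ continuous. Suppose that $\dot v+\mathcal Pv=0$ and that $v$ has no zero on $[0,t_0)$. If $q\in C^1$, $q(0)=0$ and $\dot q+\mathcal Pq=g\ge0$ on $[0,t_0)$, then*
$$
q(t)\ge v(t)\int_0^t\frac{g(s)}{v(s)}\,ds\ge0,\qquad 0\le t<t_0 .
$$

**Proof of Theorem 1.** (i) Let $\Phi(t,s)$ be the transition matrix of the variational equation along the solution, and put $G(t,s)=\Phi_{n+1,1}(t,s)$. Since the loop starts at rest, $\dot X(0)=F_1(X(0),u)e_1$. Both $\dot X$ and $\partial_uX$ are propagated by $\Phi$, so
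$$
y_u(t)-y_*=F_1(X(0),u)\,G(t,0),\qquad
\partial_u\mathrm{cDR}(u,T)=\int_0^TG(T,s)\,\partial_uF_1\,ds. \tag{3}
$$

The entries of $J$ below the subdiagonal vanish. The Peano–Baker series therefore gives
$$
\Phi_{j1}(t,s)=\frac{(t-s)^{j-1}}{(j-1)!}\Big(\prod_{i<j}J_{i+1,i}(s)+o(1)\Big)\qquad(t\downarrow s),
$$
uniformly for $s\in[0,T]$. Thus there is $\varepsilon>0$ such that $\Phi(t,s)e_1>0$ whenever $0<t-s\le\varepsilon$. By (3) and the hypothesis, $G(\cdot,0)>0$ on $(0,T)$.

Suppose that $G(\cdot,s)>0$ on $(s,T)$, and take $s'<T$ with $s<s'\le s+\varepsilon$. Set
$$
p=\Phi(\cdot,s')e_1,\qquad q=\Phi(\cdot,s)e_1,\qquad M_{ij}=p_iq_j-p_jq_i .
$$
Then
$$
\dot M_{ij}=\sum_r\big(J_{ir}M_{rj}+J_{jr}M_{ir}\big).
$$
In the variables $M_{ij}$ with $i<j$, this is a Metzler system. Indeed, moving one index by one either preserves the order of the indices or gives a zero minor, and the corner contributes $J_{1m}M_{mj}=|J_{1m}|M_{jm}$.

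At time $s'$ these minors are nonnegative, since $p=e_1$ and $q>0$. They therefore remain nonnegative. The integrator equation now gives
$$
\frac{d}{dt}\,\frac{G(t,s')}{G(t,s)}=\frac{M_{n,n+1}(t)}{G(t,s)^2}\ge0,\qquad s'<t<T .
$$
The ratio is positive just after $s'$, so $G(\cdot,s')>0$ on $(s',T)$. Any $s'<T$ is reached in finitely many such steps. By continuity $G(T,s)\ge0$ for all $s\in[0,T]$, and (3) proves (i).

(ii) Let $v(t)$ be the value of $\varphi$ along the solution minus its baseline value. Put $V(t)=\int_0^tv$ and $w=\partial_uV$. Since the plant is linear and starts at rest,
$$
\dot x=y_u-y_*=h*v,\qquad \partial_ux=h*w. \tag{4}
$$
Let $\Psi\ge0$ be the transition matrix of $\partial_\xi H$ along the solution, and define
$$
(\mathcal Qq)(t)=-\partial_x\varphi(t)\,q(t)-\int_0^t\partial_\xi\varphi(t)\,\Psi(t,s)\,\partial_xH(s)\,q(s)\,ds .
$$
The coefficients of $\mathcal Q$ are nonnegative. Since $\dot\xi(0)=\partial_u\xi(0)=0$, differentiating $\varphi$ in $t$ and in $u$ gives
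$$
\dot v+\mathcal Q(h*v)=0,\qquad \dot w+\mathcal Q(h*w)=\partial_u\varphi,\qquad w(0)=0. \tag{5}
$$
We have $v(0)\ne0$, since otherwise the loop stays at rest. Let $t_0\in(0,\infty]$ be the first zero of $v$. Lemma 1 gives $w\ge0$ on $[0,t_0)$.

Suppose that $t_0<\infty$ and $v(0)>0$; the other sign is symmetric. By hypothesis $h*v>0$ on $(0,\infty)$, so $v$ is nonincreasing. A negative value of $v$ would persist and eventually make $h*v$ negative. Hence $v\equiv0$ on $[t_0,\infty)$. For such $t$ we get $\mathcal Q(h*v)(t)=0$, which forces all coefficients of $\mathcal Q$ at time $t$ to vanish. Then $\dot w=\partial_u\varphi\ge0$ on $[t_0,\infty)$.

In all cases $w\ge0$ on $[0,\infty)$, and (2) and (4) finish the proof. ∎

**Corollary 1.** *For a loop of type L or C, suppose that no dose $u\ne u_0$ in an interval produces an undershoot. Then $\mathrm{cDR}(\cdot,T)$ is nondecreasing on that interval for every $T$. If the dose is inhibitory rather than activating, it is nonincreasing.*

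This follows from Theorem 1 and continuity at $u_0$, replacing $u$ by $-u$ for the last statement. In particular, if $y_*=0$ and stimulated outputs stay positive, these loops have a monotone cDR for all parameter values.

### 3.1 Feedforward responses that these loops cannot produce

The scalar models 4 and 7 of [1] are
$$
\dot x=u-x,\qquad\text{with}\qquad \dot y=\frac1x-\frac yu\quad\text{or}\quad \dot y=\frac1u-\frac yx ,
$$
started at $(x,y)=(u_0,1)$. Both have a nonmonotone cDR for every $T>0$ [1, Appendix B].

For $u\neq u_0$, the difference $1/x-1/u$ has a strict constant sign. The deviation $y-1$ starts at zero and solves a scalar linear equation forced by plus or minus this difference. It therefore never vanishes for $t>0$. By Corollary 1, **no loop of type L or C, of any dimension, has the same step responses as either motif.**

### 3.2 A plant that is both nonlinear and branched

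The two classes cannot be merged into the class of all monotone plants. Take $u_0=y_*=0$, zero initial state, $\varphi=u\max(1-x,0)^2$, and
$$
\varepsilon\dot z_1=\varphi-z_1,\qquad \dot z_2=\varepsilon\Big(\frac{\varphi}{1+\varphi}-z_2\Big),\qquad \dot x=y=z_1+z_2 .
$$
For $u>0$ the output is positive for all $t>0$, and
$$
\mathrm{cDR}(u,\infty)=\int_0^\infty\Big(\varphi+\frac{\varphi}{1+\varphi}\Big)dt .
$$
We have $\int_0^t\varphi\le x(t)+\varepsilon u$, and $\varphi=0$ once $x\ge1$. Hence $\int_0^\infty\varphi\le1+\varepsilon u$.

On bounded intervals $x=\int_0^t\varphi+O(\varepsilon)$. As $\varepsilon\to0$, therefore, $x$ tends to the solution of $\dot x=u(1-x)^2$, for which $\int_0^\infty\varphi=1$. By the preceding bound, the tails of the integrals are negligible. Changing variables from $t$ to $x$ gives
$$
\lim_{\varepsilon\to0}\mathrm{cDR}(u,\infty)=1+\int_0^1\frac{dx}{1+u(1-x)^2},
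$$
which is strictly decreasing in $u>0$. So for small $\varepsilon$ and large $T$ we have $\mathrm{cDR}(0,T)<\mathrm{cDR}(1,T)>\mathrm{cDR}(2,T)$, with no undershoot at any positive dose.

## 4 Application to the scale-invariant loop

An undershoot need not make the cDR decrease. We now locate the loss of monotonicity for
$$
\dot z=Az+b\,\frac ur,\qquad y=c^\top z,\qquad \dot r=\alpha r(y-y_*), \tag{6}
$$
where $\alpha,y_*,u,u_0>0$ and $(A,b,c)$ is as in type L. For $n=1$ this is the loop of [2], a standard model of fold-change detection [7]. Define the gain and its critical value by
$$
\kappa=\alpha y_*,\qquad
\kappa_c=\max_{\lambda>0}\ \frac{\lambda\int_0^\infty h(t)\,dt}{\int_0^\infty h(t)e^{\lambda t}\,dt},
$$
where the quotient is zero if the denominator diverges. For example, a chain of $n$ identical stages with decay rate $d$ has $\kappa_c=d\,n^n/(n+1)^{n+1}$.

**Theorem 2.** *Consider (6), started at its positive equilibrium for the dose $u_0$.*

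*(i) If $\kappa\le\kappa_c$, there are $u_1$ and $T_1$ such that, for $T>0$, we have $\partial_u\mathrm{cDR}(u,T)>0$ whenever $T\ge T_1$, or $u\le u_0$, or $u\ge u_1$.*

*(ii) If $\kappa>\kappa_c$, then $\mathrm{cDR}(\cdot,T)$ is nonmonotone for every sufficiently large $T$.*

*(iii) Let $n=1$ and $A=-d$, so that $\kappa_c=d/4$. If $\kappa\le d/4$, then $\partial_u\mathrm{cDR}(u,T)>0$ for all $u,T>0$. If $\kappa>d/4$, the number of peaks of $\mathrm{cDR}(\cdot,T)$ tends to infinity with $T$.*

Choose units with $u_0=1$, and set
$$
k=\frac{\kappa h}{\int_0^\infty h},\qquad K(t)=\int_0^tk,\qquad L=\log\frac{r}{r(0)},\qquad N=ue^{-L}.
$$
In this section $v=N-1$, $V=\int_0^tv$ and $w=u\,\partial_uV$. Equations (2), (4) and (5) become
$$
L=k*V=K*v,\qquad \dot v=-N\,(k*v),\qquad \dot w=N(1-k*w), \tag{7}
$$
$$
\alpha u\,\partial_u\mathrm{cDR}(u,T)=(k*w)(T). \tag{8}
$$
Since $v>-1$, we have $\dot N\le\kappa N$, so solutions are global. The condition $\kappa\le\kappa_c$ says that
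$$
\int_0^\infty k(t)e^{\lambda t}\,dt\le\lambda\quad\text{for some }\lambda>0. \tag{9}
$$

For $u>1$, let $t_0\in(0,\infty]$ be the first zero of $v$. Then $1<N\le u$ on $[0,t_0)$. On this interval, the operator $\mathcal Lq=\dot q/N+k*q$ satisfies
$$
\mathcal Lv=0,\qquad \mathcal Lw=1,\qquad \mathcal L1=K,\qquad \mathcal LV=1-\frac1N+\log\frac uN\ge1-\frac1u .
$$
Apply Lemma 1 to $w$, to $V-(1-1/u)w$, and, if $t_0<\infty$, to $K(t_0)w-1+v/v(0)$. This gives
$$
0<w\le\frac{V}{1-1/u}\le ut\quad\text{on }(0,t_0),\qquad\quad w(t_0)\ge\frac1{K(t_0)}>\frac1\kappa . \tag{10}
$$

The next lemma controls solutions after $t_0$.

**Lemma 2.** *Assume (9). Let $q\in C^1[0,\infty)$ satisfy $\dot q\ge-a(t)(k*q)$ on $[t_1,\infty)$, where $0\le a\le1$. Suppose that $q(t_1)\ge0$ and that $e^{\lambda t_1}q(t_1)\ge e^{\lambda s}q(s)$ for all $s\le t_1$. Then $e^{\lambda t}q(t)$ is nondecreasing on $[t_1,\infty)$.*

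A large dose causes a short burst, a long shutdown, and then a recovery whose limiting shape is independent of the dose.

**Lemma 3.** *For any $\kappa>0$, the following hold as $u\to\infty$.*

*(a) We have $t_0\to0$, $w(t_0)\to\infty$, and $w(t)-w(t_0)\to0$ uniformly on $[t_0,u^{1/8}]$.*

*(b) There are times $\tau_u\to\infty$ with $u\,d\tau_u/du\to\infty$ such that $N(\tau_u+s)\to N_\infty(s)$ locally uniformly in $s\in\mathbb R$. The limit satisfies $0<N_\infty(s)\le e^{\kappa s}$ and*
$$
\dot N_\infty(s)=N_\infty(s)\int_0^\infty k(\sigma)\big(1-N_\infty(s-\sigma)\big)\,d\sigma. \tag{11}
$$

### 4.1 Gain at most $\kappa_c$: Monotonicity of $\mathrm{cDR}(u,T)$

**Proof of Theorem 2(i).** The function $q=-\log N$ satisfies $\dot q=k*(e^{-q}-1)\ge-k*q$. By Lemma 2,
$$
N\le1\ \text{ on }[0,\infty)\ \text{ if }u\le1,\qquad\quad N\le1\ \text{ on }[t_0,\infty)\ \text{ if }u>1. \tag{12}
$$

*Doses $u\le1$.* The function $w$ is initially positive and increasing. Lemma 2, with $a=N$ and a small $t_1>0$, gives $w>0$ on $(0,\infty)$. Now use (8).

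*Large doses.* By (10) and Lemma 3(a), we have $w>0$ on $(0,u^{1/8}]$, $w\le u$ on $[0,t_0]$, and $w(u^{1/8})\ge1$. Hence, for $u\ge u_1$ with $u_1$ large, the maximum of $e^{\lambda t}w$ on $[0,u^{1/8}]$ is attained at some $t_1>t_0$. Lemma 2 and (12) again give $w>0$ on $(0,\infty)$.

*The remaining doses.* Let $u>1$. By (12), $V$ is eventually monotone, and $L=k*V$ tends to $\kappa V(\infty)$. This limit is finite. Indeed, if $t_0=\infty$, then $V$ increases and $L\le\log u$. If $t_0<\infty$, then eventually $V$ is nonincreasing and $L\ge\log u$. Thus $N$ converges, and its limit is $1$ because $\int_0^\infty v$ converges. It follows that $z\to z(0)$.

In the coordinates $(z,N)$, the vector field does not involve $u$, which enters only through $N(0)=u$. The characteristic polynomial at the equilibrium $(z(0),1)$ is $\det(sI-A)\,(s+\hat k(s))$, where $\hat k$ is the Laplace transform of $k$. By (9), $\int_0^\infty tk(t)\,dt\le1$. A root with $\operatorname{Re}s\ge0$ would therefore satisfy
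$$
|s+\kappa|=|\hat k(0)-\hat k(s)|\le|s|,
$$
which is impossible.

So the equilibrium is exponentially stable, and the derivative of the flow tends to zero uniformly on compact subsets of its basin of attraction. In particular,
$$
1-(k*w)(T)=u\,\partial_u\log N(T)\longrightarrow0
$$
uniformly for $u\in[1,u_1]$. By (8), this provides $T_1$. ∎

### 4.2 Gain above $\kappa_c$: Nonmonotonicity of $\mathrm{cDR}(u,T)$

**Proof of Theorem 2(ii).** Fix $s\in\mathbb R$. By Lemma 3(b), for every large $T$ there is a large dose $u_T(s)$, decreasing in $s$, with $\tau_{u_T(s)}=T-s$. Since $u\,d\tau_u/du\to\infty$, we have $u_T(s)/u_T(0)\to1$. From (2) and $L=\log u-\log N$,
$$
\alpha\big[\mathrm{cDR}(u_T(s),T)-\mathrm{cDR}(u_T(0),T)\big]\longrightarrow\log\frac{N_\infty(0)}{N_\infty(s)}\qquad(T\to\infty). \tag{13}
$$
Thus the cDR reproduces, along the dose axis, the time course of the recovery. Since $N_\infty>0$ and $N_\infty(-\infty)=0$, it suffices to show that $N_\infty$ can be nondecreasing only if (9) holds.

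Suppose that it is nondecreasing. By (11), its limit at $+\infty$ is at most $1$, and a limit below $1$ would force exponential growth. So $\rho=1-N_\infty$ decreases to $0$. Since $k>0$, (11) gives $\dot\rho<0$, and hence $\rho>0$.

For $s\ge0$ we have $-\dot\rho(s)\ge N_\infty(0)\rho(0)\int_s^\infty k$, so $\rho$ decays at most exponentially. Its decay rate $\ell=-\dot\rho/\rho$ satisfies
$$
\ell(s)=N_\infty(s)\int_0^\infty k(\sigma)\exp\Big(\int_{s-\sigma}^s\ell\Big)d\sigma\ \ge\ \kappa N_\infty(s).
$$
Therefore $\lambda=\liminf_{s\to\infty}\ell(s)$ lies in $[\kappa,\infty)$, and Fatou's lemma gives (9). ∎

### 4.3 First-order plant: All horizons

Rescale time so that $d=1$, which gives $k(t)=\kappa e^{-t}$. Put $Y=\dot L=k*v$ and $\delta=1-k*w$. Then
$$
\dot Y=\kappa v-Y,\qquad \dot N=-NY,\qquad \dot\delta=1-\delta-\kappa w,\qquad \dot w=N\delta. \tag{14}
$$

**Lemma 4.** *Let $\kappa=\lambda(1-\lambda)$ with $0<\lambda\le1/2$. If $\sup_tY(t)>2$, then $u>1$, and there is $t_2<t_0$ with $Y(t_2)=\lambda v(t_2)$ and $\kappa w(t_2)<N(t_2)$.*

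**Proof of Theorem 2(iii).** Suppose first that $\kappa\le1/4$, and take $\lambda$ as in Lemma 4. There are two cases.

*Case $\sup Y\le2$.* By (14),
$$
\ddot\delta+\dot\delta+\kappa N\delta=0,\qquad \delta(0)=1,\quad\dot\delta(0)=0 .
$$
Consequently
$$
\frac{d}{dt}\Big(\delta^2+\frac{\dot\delta^2}{\kappa N}\Big)=\frac{(Y-2)\dot\delta^2}{\kappa N}\le0,
$$
with strict inequality for small $t>0$. Hence $\delta<1$, that is, $k*w>0$, for all $t>0$.

*Case $\sup Y>2$.* If $t_0=\infty$, then (10) already gives $w>0$. So assume $t_0<\infty$. The function $U=Y-\lambda v$ satisfies
$$
\dot U=(\lambda v+\lambda-1)U+\lambda^2v^2,\qquad U(t_2)=0,
$$
so $U\ge0$ on $[t_2,\infty)$.

Put $\eta=\kappa w/N-1$. From (14),
$$
\dot\eta=\kappa\delta+Y(\eta+1),\qquad \ddot\eta+(1-Y)\dot\eta+\kappa\eta=0 .
$$
With $Z=\dot\eta+(1-\lambda-Y)\eta$, this becomes
$$
\dot\eta=(Y+\lambda-1)\eta+Z,\qquad \dot Z=(1-\lambda)U\eta-\lambda Z,
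$$
which is a Metzler system on $[t_2,\infty)$.

By Lemma 4 and (10), $\eta(t_2)<0<\eta(t_0)$. At the first zero of $\eta$ between these times, $Z=\dot\eta\ge0$. Both variables stay nonnegative from then on, so $w\ge N/\kappa>0$ on $[t_0,\infty)$. Together with (10) and (8), this proves that $\partial_u\mathrm{cDR}>0$.

Finally, suppose that $\kappa>1/4$. By (11), the nonconstant function $\zeta=\log N_\infty$ solves
$$
\ddot\zeta+\dot\zeta+\kappa(e^\zeta-1)=0 .
$$
The energy $\dot\zeta^2/2+\kappa(e^\zeta-\zeta)$ is proper and has derivative $-\dot\zeta^2$. By LaSalle's principle, the solution tends to the origin, which is a focus. Hence $\zeta$ changes sign infinitely often. Applying (13) at any finite number of points where $\zeta$ alternates in sign gives any prescribed number of peaks for all large $T$. ∎

## 5 Conclusion

A nonmonotone cDR alone does not identify an architecture. Combined with the time course, it can exclude large classes of feedback loops without any parameter fitting. The table summarizes the comparison for systems started at rest.

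| Mechanism | Nonmonotone cDR possible? | Possible without undershoot? |
|---|---|---|
| Scalar IFFMs 1, 2, 3, 5, 6, 8 of [1] | No | No |
| Scalar IFFMs 4, 7 of [1] | Yes | Yes |
| IFB of type L or C | Yes | No |
| Loop (6), first-order plant | Exactly when $\kappa>d/4$ | No |
| IFB with a branched nonlinear plant | Yes | Yes |

For the experiments that motivated the problem, this gives a test. If a loop of type L or C with an activating dose causes the falling part of the cDR, then the secretion rate at those doses must return to its baseline in finite time. For type C, it must do so within the observation window. We have not reanalyzed the data of [3].

One case remains open. For $n>1$ and $\kappa\le\kappa_c$, Theorem 2(i) leaves out a bounded set of pairs $(u,T)$. We expect monotonicity there as well, but have not proved it.

## Appendix A: Proofs

### Proof of Lemma 1

Replacing $v$ by $-v$ if necessary, assume $v>0$, and write $q=\theta v$. Then
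$$
\begin{aligned}
v(t)\dot\theta(t)&=g(t)+\int_0^tP(t,s)v(s)\big(\theta(t)-\theta(s)\big)\,ds\\
&=g(t)+\int_0^t\Big(\int_0^\sigma P(t,s)v(s)\,ds\Big)\dot\theta(\sigma)\,d\sigma .
\end{aligned}
$$
This is a Volterra equation for $\dot\theta$ with a nonnegative kernel. Its Neumann series converges on compact subintervals of $[0,t_0)$ and gives $\dot\theta\ge g/v$. Integrating from $\theta(0)=0$ proves the claim. ∎

### Proof of Lemma 2

Put $p=e^{\lambda t}q$ and $\tilde k=e^{\lambda t}k$. For $t\ge t_1$,
$$
\dot p(t)\ge\Big(\lambda-a(t)\int_0^t\tilde k\Big)p(t)+a(t)\int_0^t\tilde k(t-s)\big(p(t)-p(s)\big)\,ds .
$$
By (9), the weights on the right are nonnegative, and their total is $\lambda$.

Let $D(t)=\int_{t_1}^t\max(-\dot p,0)$. The hypotheses give $p(t)\ge-D(t)$ and $p(t)-p(s)\ge-D(t)$ for all $s\le t$. Hence $\dot p\ge-\lambda D$, so $\dot D\le\lambda D$. Since $D(t_1)=0$, we conclude that $D\equiv0$. ∎

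### Proof of Lemma 3

Here $c$ and $C$ denote positive constants independent of $u$, which may change from line to line.

(a) Since $K$ is analytic, vanishes at $0$, and is positive for $t>0$, there is an integer $j\ge1$ with $ct^j\le K(t)\le Ct$ on $[0,1]$. From $N\le ue^{\kappa t}$ we get $L=K*v\le Cut^2$ on $[0,1]$. Thus $N\ge cu$ on $[0,u^{-1/2}]$, and
$$
\int_0^{u^{-1/2}}N\ge c\sqrt u. \tag{15}
$$
Put $\varepsilon=u^{-1/(4j)}$. For large $u$ and $\varepsilon\le t\le u^{1/8}$,
$$
L(t)\ge(K*N)(t)-\kappa t\ge c\sqrt u\,K(\varepsilon/2)-\kappa u^{1/8}\ge cu^{1/4}.
$$
Therefore
$$
N\le\exp(-cu^{1/4})\quad\text{on }[\varepsilon,u^{1/8}]. \tag{16}
$$
In particular $t_0<\varepsilon$, and (10) gives $w(t_0)\to\infty$.

As long as $w$ has remained nonnegative, we have $\dot w\le N$. Hence $w\le V+t$ and $0\le k*w\le L+\kappa t$, so
$$
|\dot w|\le N\big(1+\kappa t+\log(u/N)\big).
$$
On $[t_0,\varepsilon]$ we have $N\le e^{\kappa\varepsilon}$, so the right side is $O(\log u)$. On $[\varepsilon,u^{1/8}]$ it is at most $\exp(-cu^{1/4})$, by (16). The total variation of $w$ after $t_0$ is thus $O(\varepsilon\log u)=o(1)$. So $w$ cannot reach zero before time $u^{1/8}$, and the estimate holds on the whole interval.

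(b) Put $\bar K=\kappa-K$ and
$$
\tau_u=\int_0^1N\,dt-\frac{\log u}\kappa+\frac1\kappa\int_0^\infty\bar K .
$$
By (15), $\tau_u\ge c\sqrt u$ for large $u$. By (a), $u\,d\tau_u/du=w(1)-1/\kappa\to\infty$.

For $t\ge1$, the identity $\log N=\log u-K*(N-1)$ reads
$$
\log N(t)=\kappa(t-\tau_u)-\int_1^tK(t-s)N(s)\,ds+\int_t^\infty\bar K+\int_0^1\bar K(t-s)N(s)\,ds .
$$
The last two terms are at most $Cue^{-ct}$, and so tend to zero uniformly for $t\ge u^{1/8}$. By (16), so does the contribution of $[1,u^{1/8}]$ to the first integral.

Define $f_u(s)=N(\tau_u+s)$ for $s\ge u^{1/8}-\tau_u$, and $f_u(s)=0$ otherwise. Since $u^{1/8}-\tau_u\to-\infty$,
$$
f_u(s)=\exp\Big(\kappa s-\int_{-\infty}^sK(s-\sigma)f_u(\sigma)\,d\sigma\Big)+E_u(s), \tag{17}
$$
where $E_u\to0$ in $L^1$ and in $L^\infty$ on every half-line $(-\infty,S]$. For two doses $u$ and $u'$,
$$
|f_u-f_{u'}|(s)\le|E_u(s)|+|E_{u'}(s)|+\kappa e^{\kappa s}\int_{-\infty}^s|f_u-f_{u'}| .
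$$
By Gronwall's inequality, $f_u$ is Cauchy in both norms on each such half-line. Its limit $N_\infty$ solves (17) with zero error. This gives $0<N_\infty\le e^{\kappa s}$, and differentiation gives (11). ∎

### Proof of Lemma 4

By (12), $Y\le0$ when $u\le1$, so $u>1$. Section 4.1 shows that $Y\to0$. Hence $Y$ attains its maximum $Y_m>2$ at some time $t_m$. We use the subscript $m$ for values at that time.

Since $\kappa v_m=Y_m>0$, (12) gives $t_m<t_0$. We have $Y>0$ for $0<t\le t_0$, so $L$ can serve as the independent variable there, with
$$
Y\,\frac{dY}{dL}=\kappa v-Y .
$$

*Before the maximum.* Since $\kappa v-Y\ge\kappa(N-N_m)$ and $\kappa N_m>Y_m$,
$$
\frac{Y_m^2}2\ge\kappa\int_0^{L_m}(N-N_m)\,dL\ge Y_m\big(e^{L_m}-1-L_m\big).
$$
If $L_m\ge0.6\,Y_m$, then $L_m>1.2$, and
$$
e^{L_m}-1-L_m\ge\frac{L_m^2}2+\frac{L_m^3}6>0.84\,L_m>\frac{Y_m}2 ,
$$
a contradiction. Hence $L_m<0.6\,Y_m$.

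*After the maximum.* Note that $\kappa<\lambda\le2\kappa$, so $Y_m<\lambda v_m$. Let $t_2\le\infty$ be the first later time at which $Y=\lambda v$. Until then $v>0$, because $Y$ is positive at the first zero of $v$.

On $[t_m,t_2)$ we have $Y<2\kappa v$, so $dY/dL\ge-1/2$. Also $v\le v_me^{-\ell}$, where $\ell=L-L_m$. Therefore
$$
Y_m-\ell/2\le Y\le2Y_me^{-\ell}.
$$
These inequalities are incompatible at $\ell=1$, since $Y_m(1-2/e)>1/2$. So $\ell<1$ and $\dot\ell=Y\ge Y_m-1/2$ on this interval. It follows that $t_2$ is finite and $t_2<t_0$.

At $t_2$ we have $L\le0.6\,Y_m+1$ and $v=Y/\lambda\ge2Y$. Since $L+e^{-L}$ increases for $L\ge0$,
$$
L-1+e^{-L}\le0.6\,Y_m+e^{-2.2}<Y_m-\tfrac12\le Y\le v-Y .
$$
Equivalently, $Y+L<N-e^{-L}=(1-1/u)N$. Integrating the first equation of (14) gives $\kappa V=Y+L$. By (10), at time $t_2$,
$$
\kappa w\le\frac{Y+L}{1-1/u}<N. \qquad ∎
$$
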